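# A Gaussian comparison proof of the memory–precision bound for noiseless regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of OpenAI on learning a uniformly random unit vector in $\mathbb R^d$ from a stream of exact Gaussian linear measurements. For $d\ge16$ and $0<\epsilon\le1/10$, a one-pass learner with $M$ bits of memory that attains angular error at most $\epsilon$ with probability at least $2/3$ needs a sample budget of at least $10^{-3}d\log(1/\epsilon)/(1+M/d^2)$. The main step adds Gaussian noise to the signal along the kernel of a block of measurements. Its analysis needs only Hadamard's inequality, Gram–Schmidt orthogonalization and one chi-square moment.

## 1 Finite states and exact equations

A solver with unlimited storage recovers a vector in $\mathbb R^d$ from $d$ random linear equations. A solver with $O(d^2)$ bits cannot keep that many equations to high precision. OpenAI [1] proved that such a solver must read order $d$ new equations for each further digit of accuracy. We reprove this theorem in the same model.

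**Definition 1.1 (Finite-state learner).** Let $d\ge2$, $M\ge0$ and $T\ge0$ be integers. For a signal $s\in S^{d-1}$, the samples are
$$
x_t\sim N(0,I_d),\qquad y_t=\langle x_t,s\rangle\qquad(1\le t\le T),
$$
with independent rows $x_t$. A learner sees each sample once, in order. At each index $0,\dots,T$ it occupies one of at most $2^M$ states. Its next state is a randomized function of the index, the present state and the present sample, with no limit on computation.

The learner may halt at any index, including $0$. It does so either as part of a transition or by a decision based on its state and index, and it must have halted by index $T$. It then draws a unit vector $\hat s$ from a law determined by its final state and halting index.

The rules may depend on $d$, on the accuracy $\epsilon$ and on a shared random seed, but not on $s$. The pair (seed, initial state) is independent of the signal and rows, and all other randomness is fresh. The whole experiment is jointly measurable. Given the seed, the transition and halting probabilities are measurable in $(x,y)$ for the completion of $N(0,I_d)(dx)\,dy$.

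Let $\sigma$ be uniform probability on $S^{d-1}$, and draw the signal $S\sim\sigma$ independently of the rows and of the learner's randomness. The *success probability* is $\mathbb P\{\arccos\langle\hat s,S\rangle\le\epsilon\}$. Logarithms are natural.

**Theorem 1.2 (Memory and precision).** *Let $d\ge16$ and $0<\epsilon\le1/10$. Every learner in Definition 1.1 with success probability at least $2/3$ satisfies*
$$
T\ \ge\ \frac{d\log(1/\epsilon)}{1000\,(1+M/d^2)}.
$$
*In particular, $M\le Ad^2$ implies $T\ge c_A\,d\log(1/\epsilon)$ with $c_A=10^{-3}/(1+A)$.*

The second assertion is Theorem 1.2 of [1], with explicit constants. The dependence on $1+M/d^2$ is already implicit in Proposition 5.3 there, so our contribution is the proof. The two corollaries in [1] follow as well.

**Corollary 1.3 (Subquadratic memory).** *If $M(d)=o(d^2)$, then for all large $d$ and all $0<\epsilon\le1/10$, success probability at least $2/3$ requires $T\ge d\log(1/\epsilon)/2000$.*

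**Corollary 1.4 (Success at each signal).** *Theorem 1.2 and Corollary 1.3 apply to learners that attain angular error at most $\epsilon$ with probability at least $2/3$ for each fixed $s\in S^{d-1}$.*

### 1.1 Earlier bounds and earlier proofs

Steinhardt and Duchi [7] showed that memory limits affect the risk of noisy sparse regression. Steinhardt, Valiant and Wager [8] conjectured a memory–sample separation for parity learning, and Raz [9] proved it up to the constant in the memory bound. Dagan, Kur and Shamir [10] gave quadratic space bounds for other linear prediction tasks. For Gaussian regression with exponentially small label noise and $d^2/4$ bits, Sharan, Sidford and Valiant [11] proved an $\Omega(d\log\log(1/\epsilon))$ sample bound in a range of small $\epsilon$.

The proof in [1] works backward from the output. It bounds, in every ball, the mass of signals on which the learner will succeed from a given state. To cross a block of samples, it covers tubes around affine planes by balls, integrates inverse Gram determinants, and builds an $L^q$ density for the exact labels. It then balances the norm of that density against the volume of its support. We keep its backward induction over all centers and scales, its count of halting indices inside a block, and its reflection argument for constant accuracy.

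The closest proof to ours is in the companion paper on subspheres [2], whose main theorem is stated for $o(d^2)$ memory. It bounds the choice of a state by a maximum of averages over the kernel of the block, and bounds that maximum by a high moment. It also has a version with radius-weighted averages. We use both ideas. In [2] the averages come from the exact conditional law of the signal. This requires the laws of residual spheres and of several directions in a common random subspace, followed by a beta-mixture comparison or a tube estimate. Each block also uses up two dimensions, so a separate argument must limit the number of blocks.

Four further companions use posterior replicas and conditional information [3], localization [4], cap domination and Riesz estimates [5], and replacement of the observed rows [6]. We describe [2, 3] from their opening sections and [4–6] from their abstracts.

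Expanding a moment into independent copies and orthogonalizing them appears in [11, Section 7] and in [1, 2]. For averages over flats it goes back at least to Drury [12]. The chi-square law of Gram–Schmidt heights is Bartlett's decomposition [13]. Writing a uniform subspace as the range of a Gaussian matrix is standard; see, for example, [14]. No lemma of [1–6] is assumed below.

### 1.2 A backward argument with Gaussian tests

We run the learner on signals anywhere in $\mathbb R^d$ and test it against Gaussian signals $z+rG$, for every center $z$ and scale $r$. Let $X$ be the matrix of a block of about $d/2$ rows. It can be coupled with a second Gaussian matrix $B$ so that $XB=0$. For an independent Gaussian vector $\xi$,
$$
X(G+B\xi)=XG.
$$
Thus the block cannot see the perturbation $B\xi$. Replacing $G$ by the wider Gaussian $G+B\xi$ costs only $e^{O(d)}$ on average. After this replacement, we can average over $\xi$ with the learner's next state held fixed.

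It remains to bound a high moment of that average. Given independent copies $\xi_1,\xi_2,\dots$, each vector $B\xi_i$ is a combination of its predecessors plus a fresh isotropic Gaussian in all of $\mathbb R^d$. Each factor in the moment is therefore another test of the original form.

This replacement is the new step. It removes the need to compute a posterior or a label density. It also removes the covering and support-volume estimates, and no dimension is lost from block to block. Its price is one smoothing limit at the end, which returns us to the sphere.

Section 2 bounds the tests at the output. Section 3 proves the two Gaussian estimates just described, and Section 4 combines them. Sections 5 and 6 iterate and conclude.

## 2 Gaussian averages of a final output

Assume from now on that $d\ge16$, and put
$$
n=\lfloor d/8\rfloor,\qquad k=4n,\qquad m=d-k.
$$
Then $n\ge2$, $\ d/12\le n\le d/8$ and $d/2\le m<d$. A block will have $m$ rows and a kernel of dimension $k$.

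Let $G\sim N(0,I_d/d)$. The density of $rG$ is
$$
\varphi_r(w)=\kappa\,r^{-d}e^{-d\|w\|^2/(2r^2)},\qquad \kappa=(d/2\pi)^{d/2}.
$$
For a Borel function $f:\mathbb R^d\to[0,\infty)$, define
$$
H(f)=\sup_{z\in\mathbb R^d,\ r>0}\ r^{2n}\,\mathbb E f(z+rG).\tag{1}
$$
This heat-kernel analogue of the ball condition in [1] is the quantity we propagate. For an output law $Q$ on $S^{d-1}$, the measure of successful signals is
$$
\mu_Q(ds)=Q\{v:\arccos\langle v,s\rangle\le\epsilon\}\,\sigma(ds).
$$

**Lemma 2.1 (Final outputs).** *For every output law $Q$ and every $\delta>0$,*
$$
H(\mu_Q*\varphi_\delta)\le\kappa\,\epsilon^{2n-1}.
$$

*Proof.* We first check that
$$
\sigma\{s:\|s-z\|\le t\}\le t^{d-1}\qquad(z\in\mathbb R^d,\ t>0).\tag{2}
$$
We may assume that $t<1$ and that $z$ lies on the last coordinate axis. Then $\|s-z\|\ge\|s'\|$, where $s'$ consists of the first $d-1$ coordinates of $s$. Under $\sigma$, the density of $s'$ is proportional to $(1-\|s'\|^2)^{-1/2}$ on the unit ball of $\mathbb R^{d-1}$. It increases with the radius, so rescaling gives $\sigma\{\|s'\|\le t\}\le t^{d-1}$.

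Let $U$ be exponential with mean one, and put $a=(d-1)/2$. By (2) and the inequality $\Gamma(a+1)\le a^a$ for $a\ge1$, every $\rho>0$ satisfies
$$
\int e^{-d\|s-z\|^2/(2\rho^2)}\,\sigma(ds)
=\mathbb E\,\sigma\bigl\{\|s-z\|\le\rho\sqrt{2U/d}\bigr\}
\le\rho^{d-1}(2/d)^a\,\Gamma(a+1)\le\rho^{d-1}.
$$
We have $\mu_Q\le\sigma$. Since chords are shorter than arcs, (2) also bounds the total mass of $\mu_Q$ by $\epsilon^{d-1}$. Hence
$$
(\mu_Q*\varphi_\rho)(z)\le\kappa\,\rho^{-d}\min(\rho,\epsilon)^{d-1}\le\kappa\,\rho^{-2n}\epsilon^{2n-1}.
$$
Finally, $\mathbb E(\mu_Q*\varphi_\delta)(z+rG)=(\mu_Q*\varphi_\rho)(z)$ for $\rho=\sqrt{r^2+\delta^2}\ge r$. ∎

## 3 Noise along a random subspace

Let $B$ be a $d\times k$ matrix whose columns are independent copies of $G$, and let $\xi\sim N(0,I_k/k)$. Take $B$, $G$ and $\xi$ independent. A subscript on $\mathbb E$ lists the variables being integrated.

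**Lemma 3.1 (Adding the noise).** *There is a function $D(B)\ge0$ with $\mathbb E D(B)^2\le2^d$ such that, for every fixed $B$ and every Borel $\psi\ge0$,*
$$
\mathbb E_G\,\psi(G)\le D(B)\,\mathbb E_{G,\xi}\,\psi(G+B\xi).
$$

*Proof.* For fixed $B$, the vector $G+B\xi$ is a centered Gaussian with covariance $\Sigma/d$, where $\Sigma=I_d+(d/k)BB^{\mathsf T}\succeq I_d$. Set $D(B)=\sqrt{\det\Sigma}$. The density of $G+B\xi$ at $w$ is
$$
D(B)^{-1}\kappa\,e^{-d\,w^{\mathsf T}\Sigma^{-1}w/2}\ \ge\ D(B)^{-1}\varphi_1(w),
$$
which gives the comparison. The diagonal entries of $\Sigma$ depend on different rows of $B$, so they are independent, and each has mean $2$. Hadamard's inequality gives $\mathbb E\det\Sigma\le\mathbb E\prod_i\Sigma_{ii}=2^d$. ∎

**Lemma 3.2 (A moment of the noise average).** *If $H(f)<\infty$, then for all $z\in\mathbb R^d$ and $r>0$,*
$$
\mathbb E_B\Bigl[\bigl(\mathbb E_\xi f(z+rB\xi)\bigr)^n\Bigr]\le\bigl(4^n r^{-2n}H(f)\bigr)^n.
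$$

*Proof.* The left side equals $\mathbb E\prod_{i=1}^nf(z+rB\xi_i)$, where $\xi_1,\dots,\xi_n$ are independent copies of $\xi$. Condition on these copies. Gram–Schmidt gives orthonormal vectors $e_1,\dots,e_n\in\mathbb R^k$ and, almost surely, heights $\rho_i>0$ with
$$
\xi_i\in\rho_ie_i+\operatorname{span}(e_1,\dots,e_{i-1}).
$$
The vectors $G_i=Be_i$ are independent copies of $G$. The $i$th factor is therefore $f(z_i+r\rho_iG_i)$, where $z_i$ depends only on $G_1,\dots,G_{i-1}$. Integrate $G_n,G_{n-1},\dots,G_1$ in that order, using (1) each time. This gives
$$
\mathbb E_B\prod_{i=1}^nf(z+rB\xi_i)\le\prod_{i=1}^n(r\rho_i)^{-2n}H(f).\tag{3}
$$

Given $\xi_1,\dots,\xi_{i-1}$, the variable $k\rho_i^2$ is chi-square with $\ell=k-i+1>3n$ degrees of freedom. In particular, the heights are independent, and
$$
\mathbb E\rho_i^{-2n}=\frac{k^n}{(\ell-2)(\ell-4)\cdots(\ell-2n)}\le\Bigl(\frac kn\Bigr)^n=4^n.
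$$
Averaging (3) over the $\xi_i$ finishes the proof. ∎

## 4 The cost of one block

Let $X$ be an $m\times d$ standard Gaussian matrix. After seeing the data $(X,Xs)$, an arbitrary procedure selects one of $N$ options. It selects option $j$ with probability $g_j(X,Xs)$ and then receives the payoff $f_j(s)$.

**Lemma 4.1 (One block).** *Let $f_1,\dots,f_N\ge0$ be Borel functions with $H(f_j)\le H_*<\infty$. Let $g_1,\dots,g_N\ge0$ be Borel functions on $\mathbb R^{m\times d}\times\mathbb R^m$ with $\sum_jg_j\le1$. Then*
$$
f(s)=\sum_{j=1}^Nf_j(s)\,\mathbb E_X\,g_j(X,Xs)
$$
*satisfies $H(f)\le2^dN^{1/n}H_*$.*

*Proof.* By rotation invariance, the kernel of $X$ and the range of $B$ are both uniformly distributed $k$-dimensional subspaces. Draw one such subspace. Then draw $X$ conditionally on having it as kernel, and $B$ conditionally on having it as range. Both matrices keep their Gaussian laws, and $XB=0$. Take $G$ and $\xi$ independent of $(X,B)$.

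Fix $z$ and $r$, and put
$$
F_j=\mathbb E_\xi f_j(z+rG+rB\xi).
$$
For fixed $(X,B)$, apply Lemma 3.1 to $\psi(w)=\sum_jg_j\bigl(X,X(z+rw)\bigr)f_j(z+rw)$. Because $XB=0$, the noise does not enter $g_j$. Averaging over $(X,B)$ gives
$$
\mathbb Ef(z+rG)\le\mathbb E\Bigl[D(B)\sum_jg_j\bigl(X,X(z+rG)\bigr)F_j\Bigr]\le\mathbb E\bigl[D(B)\max_jF_j\bigr].
$$
Since $G$ is independent of $B$, Lemma 3.2 with center $z+rG$ gives $\mathbb EF_j^n\le(4^nr^{-2n}H_*)^n$. By Cauchy–Schwarz and $n\ge2$,
$$
\mathbb E\bigl[D(B)\max_jF_j\bigr]\le2^{d/2}\Bigl(\sum_j\mathbb EF_j^n\Bigr)^{1/n}\le2^{d/2}\,4^nN^{1/n}r^{-2n}H_*.
$$
Use $2^{d/2}4^n\le2^d$, multiply by $r^{2n}$, and take the supremum over $z$ and $r$. ∎

When $\log N=O(d^2)$, a block multiplies $H$ by $e^{O(d)}$. The bound at the output carries the factor $\epsilon^{2n-1}$, so order $\log(1/\epsilon)$ blocks will be needed to offset it.

## 5 From blocks to the whole stream

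### 5.1 Nodes and continuous rules

Merge each halting decision that reads no sample into the preceding transition, or into the initialization at index $0$. A *node* consists of an index, a state, and a flag that says *running* or *halted*. All nodes at index $T$ are declared halted. We assign an arbitrary output law to any halted node for which none is prescribed. These conventions do not change the experiment.

Condition on the seed and the initial node. They are independent of the signal and rows, so the law of those inputs is unchanged. Any upper bound on success that holds for all the conditional learners therefore holds for the original one.

A conditional learner has finitely many nodes. Each halted node $c$ has an output law $Q_c$. Each running node $u$ has a rule $\pi_u(x,y)$, which is a probability vector on the nodes at the next index.

**Lemma 5.1 (Continuous rules).** *The rules of a conditional learner can be replaced by continuous rules on $\mathbb R^d\times\mathbb R$, with the same nodes and output laws, at an arbitrarily small change in success probability.*

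*Proof.* Let $\nu$ be the law of one sample $(x,\langle x,S\rangle)$. For $x\ne0$ the label has a Lebesgue density, so $\nu\ll N(0,I_d)(dx)\,dy$. Each $\pi_u$ thus agrees $\nu$-almost everywhere with a bounded Borel function, and can be approximated in $L^1(\nu)$ by continuous functions. Compose these with the nearest-point projection onto the probability simplex, which is Lipschitz and fixes $\pi_u$. We obtain continuous rules $\pi_u'$ for which
$$
\sum_u\int\|\pi_u-\pi'_u\|_1\,d\nu\tag{4}
$$
is as small as we wish.

Given the signal and all rows, couple the two runs step by step. They separate with probability at most $\sum_u\|\pi_u-\pi_u'\|_1$, where each term is evaluated at the sample that $u$ would read. Every sample has marginal law $\nu$, so the unconditional probability of separation is at most (4). ∎

### 5.2 The success estimate

**Proposition 5.2 (Success within $T$ samples).** *Let $d\ge16$ and $0<\epsilon\le1/10$, and put $K=2^d(d\,2^M)^{1/n}$. Every learner in Definition 1.1 has success probability at most*
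$$
e^{d/2}\,\epsilon^{2n-1}K^{\lceil T/m\rceil}.
$$

*Proof.* By Section 5.1, it suffices to treat a conditional learner with continuous rules. Such a learner can be run on the labels $\langle x_t,s\rangle$ for any $s\in\mathbb R^d$. Let $p_{u,c}(s)$ be the probability that a run started at node $u$, with fresh rows, ends at the halted node $c$. This is a polynomial in the one-step probabilities $\mathbb E_x\pi_v(x,\langle x,s\rangle)$, so it is continuous in $s$.

Write $\mu_c=\mu_{Q_c}$. Fix $\delta>0$ and define
$$
f_u=\sum_cp_{u,c}\cdot(\mu_c*\varphi_\delta).
$$
We claim that, for every integer $b\ge0$,
$$
H(f_u)\le\kappa\,\epsilon^{2n-1}K^b\quad\text{if $u$ is halted or has index at least $T-bm$.}\tag{5}
$$
For halted nodes this follows from Lemma 2.1 and $K\ge1$. That also settles $b=0$.

Now let $b\ge1$, and let $u$ be running at an index $t\ge T-bm$. Follow the learner until it halts or has read $m$ samples. It is then at a halted node with index in $\{t+1,\dots,t+m\}$, or at a running node with index $t+m$. There are at most $(m+1)2^M\le d\,2^M$ such nodes $j$, and (5) with $b-1$ applies to each.

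Let $g_j(X,y)$ be the probability of arriving at $j$ when the next $m$ samples are $(X,y)$. Rows left unread, including any beyond index $T$, are ignored. Later rows are independent of $X$, so
$$
f_u(s)=\sum_jf_j(s)\,\mathbb E_X\,g_j(X,Xs).
$$
Lemma 4.1 completes the induction.

Take $u$ to be the initial node and $b=\lceil T/m\rceil$. With $z=0$ and $r=1$ in (1), the bound (5) gives
$$
\sum_c\int\mathbb E\bigl[(\varphi_1p_{u,c})(s+\delta G)\bigr]\,\mu_c(ds)=\mathbb Ef_u(G)\le\kappa\,\epsilon^{2n-1}K^b.
$$
Each $\varphi_1p_{u,c}$ is bounded and continuous, and $\varphi_1=\kappa e^{-d/2}$ on the unit sphere. As $\delta\downarrow0$, the left side therefore tends to
$$
\kappa e^{-d/2}\sum_c\int p_{u,c}\,d\mu_c.
$$
The last sum is the success probability. ∎

## 6 A linear lower bound and the proof of the theorem

The ceiling in Proposition 5.2 grants the learner up to one free block. We absorb it using the reflection argument of [1, Section 6], which makes no use of the memory limit.

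**Lemma 6.1 (Linearly many samples).** *If $\epsilon\le1/10$ and the success probability is at least $2/3$, then $T\ge d/10$.*

*Proof.* Let $P$ be the orthogonal projection onto the span of all $T$ rows. Given the rows, the reflection $S\mapsto2PS-S$ preserves $\sigma$ and every label. It therefore leaves the conditional law of the output unchanged, while reversing $S-PS$. Hence $\mathbb E\langle\hat s,S-PS\rangle=0$, and
$$
\mathbb E\langle\hat s,S\rangle=\mathbb E\langle\hat s,PS\rangle\le\bigl(\mathbb E\|PS\|^2\bigr)^{1/2}\le\sqrt{T/d}.
$$
The success assumption gives $\mathbb E\langle\hat s,S\rangle\ge\frac23\cos\frac1{10}-\frac13\ge0.33$, and $0.33^2>1/10$. ∎

*Proof of Theorem 1.2.* Put $\Lambda=1+M/d^2$. Since $n\ge2$ and $n\ge d/12$,
$$
2n-1\ge\frac{3n}2\ge\frac d8,\qquad \log K\le\Bigl(2d+\frac{12M}d\Bigr)\log2\le9d\Lambda.
$$
Also $\lceil T/m\rceil\le2T/d+1$. Take logarithms in Proposition 5.2, and then use $d\le10T$ from Lemma 6.1:
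$$
\frac d8\log\frac1\epsilon\le\log\frac32+\frac d2+9\Lambda(2T+d)\le\Lambda(18T+10d)\le118\,\Lambda T.
$$
The theorem follows because $8\cdot118<1000$. ∎

*Proof of Corollary 1.3.* For all large $d$ we have $M(d)\le d^2$, so $1+M/d^2\le2$. ∎

*Proof of Corollary 1.4.* The experiment is jointly measurable, so the guarantee at each signal can be integrated against $\sigma$. This gives success probability at least $2/3$. ∎

## References

Items [1]–[6] are preprints dated September 27, 2026, listed under result 140 at github.com/openai/math.

[1] OpenAI. *Memory and precision in noiseless Gaussian regression.*

[2] OpenAI. *Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression.*

[3] OpenAI. *Posterior replicas and conditional information in Gaussian regression.*

[4] OpenAI. *Localization costs and information growth for exact Gaussian observations.*

[5] OpenAI. *Projection moments, positive cap domination, and Riesz estimates on the sphere.*

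[6] OpenAI. *Replacing Gaussian observations in memory-constrained inference.*

[7] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[8] J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

[9] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[10] Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019. arXiv:1902.03498.

[11] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019. arXiv:1904.08544.

[12] S. W. Drury. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois J. Math.* 28, 1984.

[13] M. S. Bartlett. On the theory of statistical regression. *Proc. Roy. Soc. Edinburgh* 53, 1933.

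[14] G. Paouris and P. Valettas. Variance estimates and almost Euclidean structure. arXiv:1703.10244.
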